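# Local Training Is Not Projection: Rounds versus Restarts in Convex Federated Learning under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interpolation regime, local training is often pictured as a projection onto the client's solution set. A proximal step with a large step size does behave like one. With server momentum it reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds, where $\kappa$ is the linear regularity constant of the solution sets. We show that local training without the proximal term cannot take its place.

A *run* is an arbitrarily long execution of a local optimizer that moves only along nonnegative combinations of its past negative gradients, such as gradient descent with any step sizes, with or without momentum. We consider all randomized protocols that start each client $r$ times per round, from any points of bounded norm, and observe the entire runs. For smooth convex losses in high dimension, with no restriction on their local condition numbers, the minimax number of rounds to reduce the squared distance to the solution set by a factor $\varepsilon$ is
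$$\Theta\big((\sqrt\kappa+\kappa/r)\log\tfrac1\varepsilon\big).$$
So no protocol accelerates when $r=1$, and order $\sqrt\kappa$ restarts per round are necessary and sufficient to match the proximal rate. The hard losses are exponentially ill-conditioned in $\kappa$. For local condition numbers at most $\Lambda$, we prove the lower bound with $\kappa/r$ replaced by $\sqrt{\kappa\min\{\kappa,\log\Lambda\}}/r$. We do not know whether that bound is tight for intermediate $\Lambda$.

## 1 Introduction

In federated learning, $n$ clients and a server solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}\tag{1}$$
using few communication rounds. In FedAvg (McMahan et al., 2017), each client runs gradient descent (GD) on its own loss from the broadcast model. In FedProx (Li et al., 2020), it computes
$$\operatorname{prox}_{\gamma f_i}(x):=\arg\min_z\Big\{f_i(z)+\frac1{2\gamma}\|z-x\|^2\Big\}.$$

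Suppose that the solution sets $\mathcal X_i:=\arg\min f_i$ have a nonempty intersection $\mathcal X$. Then (1) is a convex feasibility problem, and both methods resemble parallel projections. This resemblance led to two extrapolated algorithms. FedExP (Jhunjhunwala et al., 2023) builds on FedAvg, and FedExProx (Li, Acharya and Richtárik, 2024) builds on FedProx.

Li, Acharya and Richtárik obtain a better worst-case guarantee for FedExProx than the one known for FedExP. A comparison of upper bounds, however, leaves the underlying question open:

> *Does the proximal step provide something that local training cannot, however cleverly local training is used?*

For least squares the answer is no, because GD converges to the projection of its starting point. In general, one might hope to repair local training from outside. The server could use momentum, inspect individual trajectories, randomize, or give each client a starting point that compensates for its drift. The clients could use better step sizes or their own momentum.

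We prove that, in the worst case over smooth convex losses, all these devices together save only a constant factor over averaging. The ingredient they lack is the ability to pull the local iterate *back*, undoing part of the earlier local steps. We determine how often this must be done.

### 1.1 Contributions

All results concern smooth convex losses with a common minimizer. The lower bounds require a sufficiently large dimension and an arbitrary, dimension-independent bound on the norms of the starting points and the output.

- **A lower bound for all protocols.** With $r$ runs per client and round, and unrestricted local conditioning, every randomized protocol needs $\Omega((\sqrt\kappa+\kappa/r)\log\frac1\varepsilon)$ rounds (Theorem 1). Two clients suffice. Local steps, memory and message sizes are unlimited.
- **A matching method.** Restarting local GD from points pulled towards the broadcast model, together with server extrapolation and momentum, attains this bound up to an absolute constant (Theorem 2 and Corollary 1).
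- **A separation from the proximal step.** With one local solve per round, the optimal dependence on $\kappa$ is linear for local training. With the proximal step it is $O(\sqrt\kappa)$.
- **Dependence on local conditioning.** If the local condition numbers are at most $\Lambda$, one run per round needs $\Omega(\sqrt{\kappa\min\{\kappa,\log\Lambda\}}\log\frac1\varepsilon)$ rounds. The proximal rate does not depend on $\Lambda$.

**Table 1.** Rounds needed to reduce $\operatorname{dist}^2(\cdot,\mathcal X)$ by a factor $\varepsilon$. The factor $\log\frac1\varepsilon$ is omitted.

| Local work per round | Protocol | Local conditioning | Rounds |
|---|---|---|---|
| Projection | constant extrapolation (Necoara et al., 2019) | any | $O(\kappa)$ |
| Proximal step, large $\gamma$ | Algorithm 1 | any finite $\Lambda$ | $O(\sqrt\kappa)$ |
| One run | best possible (new) | any | $\Theta(\kappa)$ |
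| $r$ runs | best possible (new) | any | $\Theta(\sqrt\kappa+\kappa/r)$ |
| $r$ runs | best possible (new) | at most $\Lambda$ | $\Omega\big(\sqrt\kappa+\sqrt{\kappa\min\{\kappa,\log\Lambda\}}/r\big)$ |

### 1.2 Related work

**Extrapolation and server optimizers.** Necoara et al. (2019) analyze extrapolated projections under linear regularity. Li, Acharya and Richtárik (2024) carry this over to FedProx through the average of the Moreau envelopes. Anyszka et al. (2024) sharpen the rates, and Li and Richtárik (2024) allow inexact proximal steps. General server optimizers are studied by Reddi et al. (2021). Khaled et al. (2025) analyze outer Nesterov momentum for identically distributed clients.

**Local updates as surrogate gradients.** On quadratics, FedAvg and FedProx both perform GD on a surrogate loss (Charles and Konečný, 2021), and they attain the same trade-off between bias and conditioning (Wang, 2026). Charles and Rush (2022) show that the FedAvg update need not be a gradient field, and that server momentum accelerates it in certain cases where it is one. This identifies an obstacle to the usual analysis, but it does not give a lower bound.

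**Lower bounds.** Karimireddy et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026) prove lower bounds for FedAvg itself. The algorithm-independent bounds of Arjevani and Shamir (2015) and Woodworth and Srebro (2016) allow proximal steps, so they cannot separate these from local training. Novoselov et al. (2026) study minimax rates under interpolation with stochastic gradient oracles.

We use two classical devices: hidden directions that are revealed one at a time (Nemirovski and Yudin, 1983), and a chain whose links alternate between two clients (Arjevani and Shamir, 2015). Our treatment of randomization adapts that of Woodworth and Srebro (2016). The new ingredient is a convex loss on which an entire run, from any explored point, reveals only two new directions.

**Inexact acceleration.** Our upper bound combines known tools. These are the anchored iteration of Halpern (1967), inexact oracles with limited momentum (Devolder et al., 2013, 2014), and linear coupling (Allen-Zhu and Orecchia, 2017). Its balance between rounds and local work is analogous to gradient sliding (Lan, 2016).

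## 2 Preliminaries

We start from $x_0=0$ and write
$$F(x):=\frac1{2n}\sum_{i=1}^n\operatorname{dist}^2(x,\mathcal X_i).$$

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex with an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation regime).** $\mathcal X=\bigcap_i\mathcal X_i\neq\emptyset$.

**Assumption 3 (Linear regularity).** $\operatorname{dist}^2(x,\mathcal X)\le2\kappa F(x)$ for all $x$.

The constant $\kappa$ depends only on how the solution sets meet. The next assumption concerns the individual losses and is used only where stated.

**Assumption 4 (Local conditioning).** $f_i(x)-\inf f_i\ge\frac L{2\Lambda}\operatorname{dist}^2(x,\mathcal X_i)$ for all $x$ and $i$.

**Definition 1 (Run).** A sequence $z_0,\dots,z_t$ is a *monotone path* of $f_i$ if, for every $s<t$,
$$z_{s+1}=z_s-\sum_{s'\le s}c_{s,s'}\nabla f_i(z_{s'})\qquad\text{for some }c_{s,s'}\ge0.$$
A *run* of client $i$ from $q$ returns the values and gradients of $f_i$ along all monotone paths that start at $q$.

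A run is deliberately more informative than any one execution of an optimizer. It contains the trajectories of GD with every sequence of nonnegative step sizes. This includes Polyak steps, normalized steps and the trial points of a line search. It also contains those of the heavy-ball and Nesterov methods with nonnegative coefficients, and it determines the limits of all these trajectories.

**Definition 2 (Protocol).** A *$K$-round, $r$-run protocol* has a shared random seed. In each round, each client makes at most $r$ successive runs. The starting point of a run is any function of

- the seed,
- the answers received by all clients in earlier rounds, and
- the answers received by this client in the current round.

The output $\hat x$ is any function of the seed and all answers. The protocol is *$D$-bounded* if its starting points and its output always have norm at most $D$.

With exact local gradients, $r=1$ covers FedAvg, FedExP, and FedAvg with any server optimizer. It also covers sequential training, gossip with local steps, and personalized starting points. Local GD on the FedProx subproblem is
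$$z^+=z-\beta\nabla f_i(z)+\frac\beta\gamma(q-z),$$
which in our terms restarts after every step.

## 3 The limits of local training

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge16000$, $\Lambda\ge2^{12}$, $n\ge2$, $K,r\ge1$ and $D>0$, and put*
$$Q:=\sqrt\kappa+\frac{\sqrt{\kappa\min\{\kappa,\log_2\Lambda\}}}r.$$
*There is a dimension $d$ such that, for every $D$-bounded $K$-round, $r$-run protocol on $\mathbb R^d$, there are losses satisfying Assumptions 1–4, with $L=1$ and $1\le\operatorname{dist}^2(x_0,\mathcal X)\le\kappa$, for which, with probability at least $9/10$,*
$$\operatorname{dist}^2(\hat x,\mathcal X)\ge\frac{e^{-CK/Q}}{120}\operatorname{dist}^2(x_0,\mathcal X)\tag{2}$$
*and*
$$f(\hat x)-\inf f\ge\frac{e^{-CK/Q}}{120\kappa\Lambda}\big(f(x_0)-\inf f\big).\tag{3}$$

The proof rests on forced overshooting. One client requires $h\ge1$, while the other requires
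$$a_j\ge3h,\qquad b_j\ge3h+a_j,\qquad j=1,\dots,T.$$
A projection onto these $2T$ constraints reveals all pairs $(a_j,b_j)$ at once. We choose the loss so that its gradient treats the constraints in order.

At the first unexplored pair, the optimizer must raise $a_j$ before it can see the constraint on $b_j$. Raising $a_j$ increases the violation of that second constraint, and repairing it drives $h$ below zero. All later constraints are then satisfied and remain unseen. A monotone path can never raise $h$ again. Each run therefore discovers one pair, while $\kappa$ is of order $T$.

**Remark 1 (Averaging is optimal for $r=1$).** Let $z_i$ be the limit of local GD from $x$. By Fact 2, for all $w\in\mathcal X$,
$$\big\|\tfrac12(x+z_i)-w\big\|^2\le\|x-w\|^2-\tfrac14\operatorname{dist}^2(x,\mathcal X_i).$$
So FedAvg with server step size $1/2$ contracts $\operatorname{dist}^2(\cdot,\mathcal X)$ by the factor $1-\frac1{4\kappa}$. When $\Lambda\ge2^\kappa$, Theorem 1 shows that no one-run protocol improves the resulting number of rounds by more than a constant factor.

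**Remark 2 (Function values).** The condition number of the hard losses does not grow with $K$. Thus (3) bounds the linear rate of the loss as well. For $\varepsilon\le(120\kappa\Lambda)^{-2}$, reducing the loss by the factor $\varepsilon$ takes $\Omega(Q\log\frac1\varepsilon)$ rounds.

**Remark 3 (Bounded conditioning).** Under Assumptions 1–4, $f-\inf f\ge\frac L{2\kappa\Lambda}\operatorname{dist}^2(\cdot,\mathcal X)$. Restarted Nesterov acceleration, with one gradient per round, therefore needs $O(\sqrt{\kappa\Lambda}\log\frac1\varepsilon)$ rounds. Together with Theorem 1, this shows that one-run protocols attain the order $\sqrt\kappa$ as $\kappa\to\infty$ if and only if $\Lambda$ stays bounded.

## 4 Extrapolation with restarts

We first isolate the property of a projection that acceleration needs.

**Definition 3 (Accurate response).** A point $z$ is an *$\eta$-accurate response* of client $i$ to $q$ if
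$$\|z-w\|^2\le\|q-w\|^2-(1-\eta)\operatorname{dist}^2(q,\mathcal X_i)\qquad\text{for all }w\in\mathcal X_i.\tag{4}$$

The projection has $\eta=0$. Local GD always satisfies (4) with $\eta=1$.

**Lemma 1 (Two ways to pull back).** *Let Assumptions 1 and 2 hold.*

*(i) Put $z_0=q$. For $s=1,\dots,r$, run GD with step size $1/L$ from*
$$y_s=z_{s-1}+\frac2{s+1}(q-z_{s-1}),$$
*and let $z_s$ be any iterate, or the limit, with $\operatorname{dist}(z_s,\mathcal X_i)\le\operatorname{dist}(y_s,\mathcal X_i)/r$. Then $z_r$ is $(6/r)$-accurate. Under Assumption 4, $O(\Lambda\log(2r))$ steps per run suffice.*

*(ii) Under Assumption 4, $\operatorname{prox}_{\gamma f_i}(q)$ is $(1+\gamma L/\Lambda)^{-1}$-accurate.*

The server extrapolates along the average response. Its extrapolation parameter grows until it reaches a cap of order $1/\eta$.

> **Algorithm 1** Extrapolation with capped momentum
>
> **Parameters:** $\eta\in(0,\frac18]$, $\ c=\frac{1-\eta}{1+\eta}$, $\ \theta_k=\min\{1+\frac k4,\frac1{8\eta}\}$, $\ \alpha_k=\frac{c\theta_k}2$, $\ v_0=x_0$.
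>
> **For** $k=0,\dots,K-1$:
> 1. Broadcast $q_k=(1-\theta_k^{-1})x_k+\theta_k^{-1}v_k$.
> 2. Receive $\eta$-accurate responses $z_{k,i}$ and set $g_k=q_k-\frac1n\sum_iz_{k,i}$.
> 3. Set $x_{k+1}=q_k-\frac12g_k$ and $v_{k+1}=v_k-\alpha_kg_k$.
>
> **Output:** $\bar x_K=\sum_{k=1}^K\theta_kx_k\big/\sum_{k=1}^K\theta_k$.

**Theorem 2.** *Under Assumptions 1 and 2, from any $x_0$, Algorithm 1 satisfies*
$$F(\bar x_K)\le96\max\Big\{\frac1{K^2},\frac\eta K\Big\}\operatorname{dist}^2(x_0,\mathcal X).$$
*If Assumption 3 also holds, $K=\lceil20\sqrt\kappa+384\kappa\eta\rceil$ rounds halve $\operatorname{dist}^2(\cdot,\mathcal X)$.*

In the following corollaries, complexity is the worst case over losses and dimensions, for any $n\ge2$. The lower bounds concern protocols that are bounded independently of the dimension.

**Corollary 1.** *Let $\kappa\ge16000$ and $\varepsilon\le1/240$. Under Assumptions 1–3, the number of rounds that the best $r$-run protocol needs to achieve $\operatorname{dist}^2(\hat x,\mathcal X)\le\varepsilon\operatorname{dist}^2(x_0,\mathcal X)$ with probability $1/2$ is*
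$$\Theta\Big(\Big(\sqrt\kappa+\frac\kappa r\Big)\log\frac1\varepsilon\Big).$$

**Corollary 2.** *Under Assumptions 1 and 2 alone, the best worst-case value of $\mathbb E F(\hat x)/\operatorname{dist}^2(x_0,\mathcal X)$ among $K$-round, $r$-run protocols is*
$$\Theta\Big(\frac1{K^2}+\frac1{rK}\Big).$$

**Remark 4 (The separation).** Under Assumptions 1–4, take $\gamma\ge8\sqrt\kappa\,\Lambda/L$. By Lemma 1(ii) and Theorem 2, one proximal step per round gives $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds. This holds in particular on the hard instances of Theorem 1. On the class with $\Lambda=2^\kappa$, a proximal step is therefore worth $\Omega(\sqrt\kappa)$ complete runs.

**Remark 5 (What is not needed).** Algorithm 1 is deterministic, broadcasts one model, and uses only the average response. With unrestricted local conditioning, randomization, personalized messages and access to individual trajectories do not change the order of the optimal rate.

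## 5 Conclusion

### 5.1 Limitations

The quadratic separation uses local condition numbers exponential in $\kappa$. For polynomial $\Lambda$, Theorem 1 separates one run from one proximal step only by a factor of order $\sqrt{\log\kappa}$.

Coordinatewise preconditioning, weight decay and control variates can leave the class of monotone paths. Our bounds apply to such methods only if each offending step is counted as a restart. We count rounds and runs, not arithmetic operations, and we have not optimized constants.

### 5.2 Future work

For $r=1$, the optimal coefficient of $\log\frac1\varepsilon$ lies between the orders $\sqrt{\kappa\min\{\kappa,\log\Lambda\}}$ and $\min\{\kappa,\sqrt{\kappa\Lambda}\}$. Closing this gap is the main remaining question. It is also natural to ask whether a fixed control variate can replace repeated restarts.

## A Basic facts

The following facts are standard; see Chapters 6 and 10 of Beck (2017).

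**Fact 1 (Moreau envelope).** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with a nonempty set $S$ of minimizers, and let $M^\gamma_\varphi(x)=\min_z\{\varphi(z)+\frac1{2\gamma}\|z-x\|^2\}$.

(i) $M^\gamma_\varphi$ is convex and $1/\gamma$-smooth, with the same minimizers and minimum as $\varphi$. We have $z=\operatorname{prox}_{\gamma\varphi}(x)$ if and only if $(x-z)/\gamma\in\partial\varphi(z)$, and this vector is then $\nabla M^\gamma_\varphi(x)$.

(ii) If $\varphi-\inf\varphi\ge\frac\mu2\operatorname{dist}^2(\cdot,S)$, then $M_\varphi^\gamma-\inf\varphi\ge\frac\mu{2(1+\gamma\mu)}\operatorname{dist}^2(\cdot,S)$.

(iii) For $w\in S$, we have $\|\operatorname{prox}_{\gamma\varphi}(x)-w\|^2\le\|x-w\|^2-2\gamma(M^\gamma_\varphi(x)-\inf\varphi)$.

Part (ii) follows from $\operatorname{dist}(x,S)\le\operatorname{dist}(z,S)+\|z-x\|$ and the Cauchy–Schwarz inequality. Part (iii) follows from strong convexity of the proximal subproblem.

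**Fact 2 (Gradient descent).** Under Assumptions 1 and 2, the step $z^+=z-\frac1L\nabla f_i(z)$ satisfies
$$\|z^+-w\|^2\le\|z-w\|^2-\tfrac2L\big(f_i(z^+)-\inf f_i\big)\qquad\text{for all }w\in\mathcal X_i,$$
and the iterates converge to a point of $\mathcal X_i$.

## B The hard instance and its properties

Fix integers $T\ge1$, $B\ge2$ and $N\ge B$. Put
$$\rho=1-\frac1B,\qquad\omega=\frac{\rho^N}{15TB}.$$
Note that $\rho\ge\frac12$ and $\rho^B\ge\frac14$.

### B.1 One block

A block is a vector $\xi=(h,a_1,b_1,\dots,a_T,b_T)$. For $j=1,\dots,T$, define
$$\ell_{2j-1}(\xi)=3h-a_j-(2j-1)\omega,\qquad\ell_{2j}(\xi)=3h+a_j-b_j-2j\omega.$$
Their gradients $\nu_k=\nabla\ell_k$ all have $h$-component $3$ and satisfy $8\le\langle\nu_k,\nu_{k'}\rangle\le11$. Let
$$\varphi(\xi)=\frac12\Big(\max_{1\le k\le2T}8^{-k}\ell_k(\xi)\Big)_+^2,\qquad\psi=M^1_\varphi.$$
Define $\varphi_j$ and $\psi_j$ in the same way using only the indices $k\le2j$, with $\varphi_0=\psi_0=0$.

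Call an index $k$ *active at $\xi$* if, at the point $\operatorname{prox}_\varphi(\xi)$, the maximum above is positive and is attained by $k$.

**Lemma 2 (Priority).** *The gradient $\nabla\psi(\xi)$ is a nonnegative combination of the $\nu_k$ with $k$ active at $\xi$. If $k$ is active at $\xi$, then*
$$\ell_k(\xi)>0\qquad\text{and}\qquad\ell_{k'}(\xi)\le\tfrac12\ell_k(\xi)\quad\text{for all }k'<k.\tag{5}$$
*If no index above $2j$ is active at $\xi$, then $\psi$ and $\psi_j$ have the same value and gradient at $\xi$.*

**Lemma 3 (Overshooting).** *Let $1\le j\le T$. Suppose that $|a_{j'}|,|b_{j'}|\le\omega/4$ at $\xi_0$ for all $j'\ge j$. Then no index above $2j$ is active at any point of any monotone path of $\psi$ from $\xi_0$.*

### B.2 A chain of blocks

Let $x=(\xi_1,\dots,\xi_N)\in\mathbb R^J$, where $J=N(2T+1)$ and block $m$ has coordinates $h_m,a_{m,j},b_{m,j}$. The two losses are
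$$U(x)=\sum_{m=1}^N\psi(\xi_m),\qquad V(x)=\tfrac12\operatorname{dist}^2(x,\mathcal V).$$
Here $\mathcal V$ is defined by the $N$ *links*
$$h_1\ge1,\qquad h_m\ge\frac\rho6\,b_{m-1,T}-\omega\quad(2\le m\le N).$$
The links involve disjoint sets of variables, so $V$ is the sum of the halved squared distances to their half-spaces. By Fact 1(i), the set of minimizers of $U$ is
$$\mathcal U=\{x:\ell_k(\xi_m)\le0\text{ for all }k,m\}.$$

**Lemma 4 (Geometry).**

*(i) $U$ and $V$ are convex and $1$-smooth, and satisfy Assumption 4 with $\Lambda=2^{12T}$.*

*(ii) For all $x$,*
$$\operatorname{dist}^2(x,\mathcal U\cap\mathcal V)\le1144\,TB^2\big(\operatorname{dist}^2(x,\mathcal U)+\operatorname{dist}^2(x,\mathcal V)\big).$$

*(iii) $1\le\operatorname{dist}^2(0,\mathcal U\cap\mathcal V)\le46TB$.*

*(iv) If all coordinates in the last $B$ blocks of $x$ have absolute value at most $\omega/4$, then*
$$\operatorname{dist}^2(x,\mathcal U\cap\mathcal V)\ge\tfrac1{30}\rho^{2(N-B)}\operatorname{dist}^2(0,\mathcal U\cap\mathcal V).$$

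Divide the variables into *groups*, ordered block by block. Block $m$ contributes the singleton $\{h_m\}$, followed by the pairs $\{a_{m,j},b_{m,j}\}$ for $j=1,\dots,T$.

Call $x$ *$g$-small* if every variable outside the first $g$ groups has absolute value at most $\omega/4$. Let $U_g$ and $V_g$ be the losses obtained by keeping only the constraints whose variables all lie in the first $g$ groups.

**Lemma 5 (One run reveals at most one group).** *Let $q$ be $g$-small, where $g$ is less than the number of groups.*

*(i) A run on $U$ from $q$ returns the same answer as a run on $U_{g'}$, where $g'=g+1$ if group $g+1$ is a pair, and $g'=g$ otherwise.*

*(ii) A run on $V$ from $q$ returns the same answer as a run on $V_{g'}$, where $g'=g+1$ if group $g+1$ is a singleton, and $g'=g$ otherwise.*

## C Missing proofs of theorems and corollaries

### C.1 Proof of Theorem 1

**Step 1: Choose the instance.** Put
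$$T_*=\min\big\{\lfloor\kappa/16000\rfloor,\ \lfloor(\log_2\Lambda)/12\rfloor\big\}\ge1.$$
For $T\in\{1,T_*\}$, let $B=\lfloor\sqrt{\kappa/(4000T)}\rfloor\ge2$. Choose the value of $T$ that maximizes
$$Q':=B\max\{1,T/r\}.$$
The choice $T=1$ gives $Q'=\Omega(\sqrt\kappa)$, and the choice $T=T_*$ gives $Q'=\Omega(\sqrt{\kappa T_*}/r)$. Hence $Q'=\Omega(Q)$, with an absolute constant. Set
$$m_0=\Big\lceil\frac K{1+\lceil T/r\rceil}\Big\rceil,\qquad N=m_0+B.$$

Place the $J$ variables among the coordinates of $\mathbb R^d$ by a uniformly random injection $\pi$, independent of the seed. The losses ignore all other coordinates. Give $U$ to $\lceil n/2\rceil$ clients and $V$ to the rest.

Each loss is held by at least $n/3$ clients, and $3\cdot1144\,TB^2\le\kappa$. By Lemma 4, for every $\pi$, Assumptions 1–4 hold and $1\le\operatorname{dist}^2(0,\mathcal X)\le\kappa$.

**Step 2: Simulate the protocol with truncated losses.** Give each client a *level*, initially $0$. When a client at level $g$ requests a run, answer it with $U_{g'}$ or $V_{g'}$, where $g'$ is as in Lemma 5, and set that client's level to $g'$. At the end of a round, raise all levels to their maximum. We may assume that each client makes exactly $r$ runs per round. The levels are then deterministic.

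In one round, a client holding $U$ advances by at most $r$ pairs and cannot pass a singleton. A client holding $V$ advances by at most one singleton and cannot pass a pair. Each block therefore takes $1+\lceil T/r\rceil$ rounds. The final level includes no group from the last $B$ blocks.

**Step 3: Compare with the true execution.** In the simulation, a starting point chosen at level $g$ depends only on the seed and on the restriction of $\pi$ to the first $g$ groups. The same holds for the output, with the final level.

Conditionally on these data, the position of each later variable is uniform over at least $d-J$ coordinates. A vector of norm at most $D$ has at most $16D^2/\omega^2$ coordinates larger than $\omega/4$ in absolute value.

Let $\mathcal E$ be the event that every simulated starting point, and the simulated output, is $g$-small for its level $g$. A union bound gives
$$\Pr(\mathcal E^c)\le(nrK+1)\,J\,\frac{16D^2}{\omega^2(d-J)}.$$
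This is at most $1/10$ for a sufficiently large $d$ that does not depend on the protocol. By averaging, there is a fixed $\pi$ for which $\mathcal E$ has probability at least $9/10$ over the seed. On $\mathcal E$, Lemma 5 and induction over the runs show that the simulated and true executions coincide.

**Step 4: Bound the error.** On $\mathcal E$, Lemma 4(iv) applies to $\hat x$. Since $m_0\le1+K/\max\{1,T/r\}$,
$$\frac{\operatorname{dist}^2(\hat x,\mathcal X)}{\operatorname{dist}^2(0,\mathcal X)}\ge\frac{\rho^{2m_0}}{30}\ge\frac{16^{-K/Q'}}{120}.$$
This proves (2). Inequality (3) follows from
$$\frac1{2\kappa\Lambda}\operatorname{dist}^2(x,\mathcal X)\le f(x)-\inf f\le\frac12\operatorname{dist}^2(x,\mathcal X).\qquad\blacksquare$$

### C.2 Proof of Theorem 2

**Step 1: Accurate responses give an inexact gradient of $F$.** Fix a client and write $F_i=\frac12\operatorname{dist}^2(\cdot,\mathcal X_i)$. Let $z$ be its response to $q$, and put $g=q-z$. Expanding (4) gives
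$$\langle g,w-q\rangle\le-\tfrac12\|g\|^2-(1-\eta)F_i(q)\qquad\text{for all }w\in\mathcal X_i.$$
Given $x$, let $w$ be its projection onto $\mathcal X_i$, and add the inequality $\langle g,x-w\rangle\le\frac12\|g\|^2+F_i(x)$. We obtain
$$F_i(x)\ge(1-\eta)F_i(q)+\langle g,x-q\rangle.$$

Next, let $p$ be the projection of $q$ onto $\mathcal X_i$. Taking $w=p$ in (4) gives $\|z-p\|^2\le2\eta F_i(q)$. Therefore
$$\begin{aligned}F_i(x)\le\tfrac12\|x-p\|^2&=F_i(q)+\langle g+(z-p),x-q\rangle+\tfrac12\|x-q\|^2\\&\le(1+\eta)F_i(q)+\langle g,x-q\rangle+\|x-q\|^2.\end{aligned}$$
Average both bounds over the clients, taking $x=x_{k+1}$ in the second. This yields
$$F(x)\ge(1-\eta)F(q_k)+\langle g_k,x-q_k\rangle\quad\text{for all }x,\tag{6}$$
$$F(x_{k+1})\le(1+\eta)F(q_k)-\tfrac14\|g_k\|^2.\tag{7}$$

**Step 2: One iteration.** Let $w$ be the projection of $x_0$ onto $\mathcal X$, and put
$$\Delta_k=\tfrac12\|v_k-w\|^2-\tfrac12\|v_{k+1}-w\|^2.$$
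Then $\langle g_k,v_k-w\rangle=\Delta_k/\alpha_k+\alpha_k\|g_k\|^2/2$. Combine (6) at $x_k$ and at $w$, with weights $1-\theta_k^{-1}$ and $\theta_k^{-1}$. Since $F(w)=0$,
$$(1-\eta)F(q_k)\le(1-\theta_k^{-1})F(x_k)+\frac{2\Delta_k}{c\theta_k^2}+\frac c4\|g_k\|^2.$$
Add $c$ times (7) and multiply by $\theta_k^2$ to get
$$c\theta_k^2F(x_{k+1})\le(\theta_k^2-\theta_k)F(x_k)+\frac2c\Delta_k.\tag{8}$$

**Step 3: Summation.** We have $c\ge1-2\eta$, $\ \eta\theta_k\le\frac18$ and $0\le\theta_k-\theta_{k-1}\le\frac14$. These give
$$c\theta_{k-1}^2\ge\theta_k^2-\tfrac12\theta_k-\tfrac14\theta_k=(\theta_k^2-\theta_k)+\tfrac14\theta_k.$$
Sum (8) over $k$, using $\theta_0=1$, $F\ge0$ and $c\ge7/9$:
$$\sum_{k=1}^K\theta_kF(x_k)\le\frac4c\|x_0-w\|^2\le6\operatorname{dist}^2(x_0,\mathcal X).$$
The terms with $k\ge K/2$ show that $\sum_{k=1}^K\theta_k\ge\frac1{16}\min\{K^2,K/\eta\}$. Convexity of $F$ now gives the first claim, and Assumption 3 gives the second. $\blacksquare$

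### C.3 Proof of Corollaries 1 and 2

**Upper bounds.** For $r\ge48$, use Algorithm 1 with Lemma 1(i) and $\eta=6/r$. For $r<48$, use $\eta=1/8$ and spread the 48 runs of each response over 48 rounds, returning $x_0$ if no iteration is completed. Theorem 2 gives the upper bound of Corollary 2. Repeating the halving stage $\lceil\log_2\frac1\varepsilon\rceil$ times gives that of Corollary 1.

All local iterates generated from a broadcast point $q$ lie within $\|q-w\|$ of each $w\in\mathcal X$. By induction, on instances with $\operatorname{dist}^2(x_0,\mathcal X)\le\kappa$, all points used by these protocols are bounded independently of $d$.

**Lower bounds.** Apply Theorem 1 with $\Lambda=2^\kappa$, so that $Q=\sqrt\kappa+\kappa/r$. Success with probability $1/2$ requires
$$K\ge\frac QC\ln\frac1{120\varepsilon},$$
which proves Corollary 1.

For Corollary 2, take $\kappa=16000\min\{K^2,rK\}$. Then $Q\ge K$. By (2) and Assumption 3, with probability at least $9/10$,
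$$F(\hat x)\ge\frac{e^{-C}}{240\kappa}\operatorname{dist}^2(x_0,\mathcal X).\qquad\blacksquare$$

## D Missing proofs of lemmas

### D.1 Proof of Lemma 1

(i) Let $p$ be the projection of $q$ onto $\mathcal X_i$, and put $\delta=\|q-p\|$. By Fact 2 and induction, all $y_s$ and $z_s$ lie within $\delta$ of $p$. Hence, for $s\ge1$, we have $\operatorname{dist}(z_s,\mathcal X_i)\le\delta/r$, and so $\|q-z_s\|\ge(1-1/r)\delta$.

Put $A_s=s(s+1)/2$. For $w\in\mathcal X_i$, Fact 2 and the definition of $y_s$ give
$$A_s\|z_s-w\|^2\le A_s\|y_s-w\|^2=A_{s-1}\|z_{s-1}-w\|^2+s\|q-w\|^2-\frac{s(s-1)}{s+1}\|q-z_{s-1}\|^2.$$
The last coefficient vanishes for $s=1$ and is always at least $s-2$. Its sum over $s\le r$ is therefore at least $A_r-2r$. Summing and dividing by $A_r$ yields
$$\|z_r-w\|^2\le\|q-w\|^2-\Big(1-\frac4{r+1}\Big)\Big(1-\frac1r\Big)^2\delta^2\le\|q-w\|^2-\Big(1-\frac6r\Big)\delta^2.$$
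Under Assumption 4, Fact 2 shows that each GD step divides $\operatorname{dist}^2(\cdot,\mathcal X_i)$ by at least $1+1/\Lambda$. This gives the step count.

(ii) Combine Fact 1(ii) and Fact 1(iii) with $\mu=L/\Lambda$. $\blacksquare$

### D.2 Proof of Lemma 2

Let $\hat\xi=\operatorname{prox}_\varphi(\xi)$ and $M=(\max_k8^{-k}\ell_k(\hat\xi))_+$. If $M=0$, then $\xi=\hat\xi$, no index is active, and all the values and gradients in question vanish.

Suppose $M>0$. Then
$$\nabla\psi(\xi)=\xi-\hat\xi\in\partial\varphi(\hat\xi)=M\cdot\operatorname{conv}\{8^{-k}\nu_k:k\text{ active}\}.$$
This proves the first claim. It also shows that, for every $k'$,
$$0\le\ell_{k'}(\xi)-\ell_{k'}(\hat\xi)\le\tfrac{11}8M.$$
If $k$ is active, then $M\le\ell_k(\hat\xi)/8$, and $\ell_{k'}(\hat\xi)\le\ell_k(\hat\xi)/8$ for $k'<k$. Thus $\ell_k(\xi)\ge\ell_k(\hat\xi)>0$, and
$$\ell_{k'}(\xi)\le\Big(\frac18+\frac{11}{64}\Big)\ell_k(\hat\xi)\le\frac12\ell_k(\xi).$$

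Finally, suppose that all active indices are at most $2j$. Then $\varphi_j(\hat\xi)=\varphi(\hat\xi)$ and $\xi-\hat\xi\in\partial\varphi_j(\hat\xi)$. By Fact 1(i), $\hat\xi=\operatorname{prox}_{\varphi_j}(\xi)$, so the two envelopes agree in value and gradient at $\xi$. $\blacksquare$

### D.3 Proof of Lemma 3

By Lemma 2, a monotone path has the form
$$\xi_t=\xi_0-\sum_k\lambda_k(t)\nu_k.$$
Each $\lambda_k$ is nondecreasing with $\lambda_k(0)=0$, and $\lambda_k(t)>0$ only if $k$ was active at some time before $t$.

Write $a,b$ for $a_j,b_j$, and put
$$u=\lambda_{2j-1},\qquad v=\lambda_{2j},\qquad H=3h-2j\omega.$$
Then $a=a(0)+u-v$ and $b=b(0)+v$, while
$$\ell_{2j-1}=H+\omega-a,\qquad\ell_{2j}=H+a-b.$$
A unit increase of any $\lambda_k$ lowers $H$ by $9$. In particular, $H$ is nonincreasing.

Suppose that some index $k>2j$ becomes active, and let $t$ be the first time at which this happens. The pairs after $j$ have not moved by time $t$, so
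$$0<\ell_k(\xi_t)\le3h(t)+\frac\omega2-(2j+1)\omega=H(t)-\frac\omega2.\tag{9}$$
By (5), $\ell_{2j}(\xi_t)<\ell_k(\xi_t)$, and hence $a(t)-b(t)<-\omega/2$. Since $a(0)-b(0)\ge-\omega/2$, we obtain
$$v(t)>u(t)/2\ge0.\tag{10}$$

Thus $2j$ was active before time $t$. Let $t'<t$ be the first time it was active, so that $v(t')=0$. At that time (5) gives $2\ell_{2j-1}\le\ell_{2j}$, which reads
$$3u(t')\ge H(t')+2\omega+b(0)-3a(0)\ge H(t').$$
Combining this with (10) and $u(t)\ge u(t')$,
$$H(t)\le H(t')-9v(t)<H(t')-\tfrac92u(t')\le-\tfrac12H(t').$$
But $H(t')\ge H(t)>0$ by (9). This is a contradiction. $\blacksquare$

### D.4 Proof of Lemma 4

(i) Convexity and smoothness of $U$ follow from Fact 1(i) and separability. The claims for the halved squared distance $V$ are immediate.

Lowering $h$ by $(\max_k\ell_k)_+/3$ satisfies all constraints of a block. Hence
$$\varphi\ge\tfrac92\,2^{-12T}\operatorname{dist}^2(\cdot,\arg\min\varphi).$$
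By Fact 1(ii), $\psi\ge\frac12\,2^{-12T}\operatorname{dist}^2(\cdot,\arg\min\varphi)$. Sum this over the blocks.

(ii) Let $e_m\ge0$ be the largest violation at $x$ among the constraints of block $m$ and the $m$-th link. All constraint normals have squared norm at most $11$. Both $\mathcal U$ and $\mathcal V$ are products over disjoint sets of variables, so
$$\|e\|^2\le11\big(\operatorname{dist}^2(x,\mathcal U)+\operatorname{dist}^2(x,\mathcal V)\big).$$
Set $e_0=\sigma_0=0$ and
$$\sigma_m=e_m+\frac\rho3e_{m-1}+\rho\sigma_{m-1}.$$
Increase $h_m$ by $\sigma_m$, each $a_{m,j}$ by $e_m+3\sigma_m$, and each $b_{m,j}$ by $2(e_m+3\sigma_m)$. This lowers every $\ell_k(\xi_m)$ by $e_m$ and improves the $m$-th link by $e_m$. The resulting point lies in $\mathcal U\cap\mathcal V$.

The recursion gives $\|\sigma\|\le\frac43\|e\|+\rho\|\sigma\|$, that is, $\|\sigma\|\le\frac43B\|e\|$. The squared displacement is therefore
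$$\|\sigma\|^2+5T\|e+3\sigma\|^2\le\Big(\frac{16}9+5T\cdot\frac{81}4\Big)B^2\|e\|^2\le104\,TB^2\|e\|^2.$$

(iii) The lower bound follows from $h_1\ge1$. The point with $h_m=\rho^{m-1}$, $a_{m,j}=3h_m$ and $b_{m,j}=6h_m$ is feasible. Its squared norm is at most $(1+45T)/(1-\rho^2)\le46TB$.

(iv) At every feasible point, $b_{m,j}\ge6h_m-4T\omega$. The links then give $h_{m+1}\ge\rho h_m-2T\omega$, and so $h_m\ge\rho^{m-1}-2TB\omega$. Consequently,
$$b_{m,j}-\frac\omega4\ge6\rho^{m-1}-15TB\omega\ge5\rho^{m-1}.$$
Summing over the coordinates $b_{m,j}$ of the last $B$ blocks,
$$\operatorname{dist}^2(x,\mathcal U\cap\mathcal V)\ge25TB\rho^{2N}\ge\tfrac{25}{16}TB\rho^{2(N-B)}.$$
Now use (iii) and $25/(16\cdot46)>1/30$. $\blacksquare$

### D.5 Proof of Lemma 5

(i) The loss $U$ is separable, so each block of a monotone path of $U$ is a monotone path of $\psi$. If all coordinates of a block have absolute value at most $\omega/4$, then all $\ell_k\le0$ there. Such a block has zero value and gradient, and it never moves.

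If group $g+1$ is a singleton, this covers every block not already included in $U_g$. If it is pair $j$ of block $m$, it covers all blocks after $m$. In block $m$, Lemmas 2 and 3 allow us to replace $\psi$ by $\psi_j$.

Hence $U$ and $U_{g'}$ agree in value and gradient along every monotone path of $U$ from $q$. By induction on the length, they have the same monotone paths from $q$.

(ii) Every link omitted from $V_{g'}$ has index $m\ge2$, and both of its variables lie outside the first $g$ groups. Such a link is satisfied at $q$, because $\frac\rho6\cdot\frac\omega4+\frac\omega4<\omega$. No other link involves these two variables, so they never move. Thus $V$ and $V_{g'}$ agree along all monotone paths from $q$, and we conclude as in (i). $\blacksquare$
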